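\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\g}{\bm g}
\newcommand{\w}{\bm w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\oo}{\mathbf o}
\newcommand{\E}{\mathbb E}
\newcommand{\GEP}{\mathrm{GEP}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\begin{document}

\title{The Optimal Error Performance of Distributed Random Coding up to a Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver in a distributed communication system knows the random codebooks of $K$ transmitters, but not which code each has chosen. It must either decode or report a collision. Earlier work gave upper bounds on its generalized error performance, a weighted sum of error probabilities. This paper determines the performance of the best decoder up to a constant factor. For every finite-alphabet channel and every codeword length $N$, it lies between $2^{-(K+1)}\Lambda$ and $2\Lambda$, where $\Lambda$ is the value of a linear program involving only two codewords per transmitter. For memoryless channels with positive transition probabilities, i.i.d.\ codebooks, and fixed rates and weight exponents, the optimal performance is either zero or of exact order $N^{-\kappa}(\log N)^{\nu}e^{-NE}$. We give single-letter formulas for $E$, $\kappa$ and $\nu$, valid for all rates, operation regions and operation margins. Examples show that the earlier bounds can be loose by an exponential factor, and that the logarithmic factor does occur. The converses cover all decoders for the given random ensemble. They do not cover all deterministic codes.
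\end{abstract}

\section{Introduction}

When packets are short and traffic is bursty, transmitters often cannot agree on their codes before they send. The receiver then faces decoding and detection together. It must recover the messages it wants when the chosen codes allow this, and it should report a collision when they do not. Because the codewords are short, a factor polynomial in the codeword length can matter as much as the error exponent. It is therefore useful to know how far a finite-length bound lies from the best performance a receiver can have.

A coding model for this situation was introduced by Luo and Ephremides \cite{LE} and analyzed at finite length by Wang and Luo \cite{WL}. Luo \cite{Luo} extended it to general code indices, interfering users, an operation margin, and a weighted error measure called the generalized error performance. His finite-length results \cite[Theorems 3, 4, 7 and 8]{Luo} bound this measure by sums of Gallager-type exponentials. They use a bank of decoders, each of which decodes one subset of users and treats the rest as noise. Tang, Heydaryan and Luo \cite{THL} improved the dependence of these bounds on the number of code index vectors. Farkas and K\'oi \cite{FK} obtained better decoding exponents for two jointly decoded users by means of constant composition codes. These error bounds do not come with matching converses.

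More is known when the codes are known to the receiver. The rate region of random codes in an interference network was found in \cite{BEK}, and lower bounds on the exponent of optimal decoding for two users were given in \cite{EMO,HM}. Ensemble-tight exponents for the two-user multiple access channel were derived in \cite{SMG}, and one-shot bounds for that channel appear in \cite{EF}. For a single user, the random coding union bound \cite{PPV} is tight up to a constant, and the sub-exponential factor is well understood \cite{Gal73,AW,SMG2,Honda}. We know of no published result of this precision for a receiver that faces coded interference and unknown code indices.

This paper gives two such results for the model of \cite{Luo}. First, for any finite-alphabet channel and any codeword length, we give an achievable bound and a converse whose ratio is $2^{K+2}$, where $K$ is the number of users whose codebooks the receiver knows. The ratio does not depend on the channel, the rates, the weights, the number of coding options or the number of interfering users. Hence no decoder and no analysis can improve the achievable bound for this ensemble by more than that factor. Second, for memoryless channels with positive transition probabilities and i.i.d.\ codebooks of fixed rates, we find the exact order of the optimal performance, including its polynomial and logarithmic factors. No rate is excluded and no genericity assumption is made. Third, we exhibit a two-user binary system in which the bounds of \cite{Luo,THL} have a strictly smaller exponent than the optimum.

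Several ingredients come from earlier work. Union bounds over the codewords of only some of the users were used in \cite{SMG,HM}. Our decoder applies the standard rounding of a fractional vertex cover \cite{Hoch}. Linear programs have served as converses for arbitrary codes \cite{Matthews}; ours is a different program, which describes the ensemble. Gaining factors of $N^{-1/2}$ from small-interval probabilities is familiar from the single-user case \cite{PPV,SMG2}. The nested user sets and logarithmic shifts in our analysis have a counterpart in the random energy model of Bolthausen and Kistler \cite{BK}.

\section{Problem Formulation}
\label{sec:model}

There are $K$ regular users, indexed by $[K]=\{1,\dots,K\}$, and $M\ge0$ interfering users. All alphabets are finite and logarithms are natural. User $k$ chooses a code index $g_k$ from a finite set, and $\g$ is the vector of all $K+M$ indices. Code $g_k$ of a regular user has rate $r_k(g_k)\ge0$. It consists of $m_k(g_k)=\lfloor e^{Nr_k(g_k)}\rfloor$ codewords of length $N$, drawn from a distribution $P_{g_k}$. All codewords of all codes are independent.

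The receiver knows the channel, the codeword distributions, and the codebooks of the regular users. It knows neither $\g$ nor the codebooks of the interfering users. Averaging over the latter gives a channel $W_{\g}(\y|\x)$ from the regular codewords $\x=(\x_1,\dots,\x_K)$ to the output sequence $\y$.

The receiver is interested in a nonempty set $\mathcal T\subseteq[K]$ of users. It outputs either an estimate of their code indices and messages $(\g_{\mathcal T},\w_{\mathcal T})$ or a collision report. Two disjoint sets of code index vectors are given, the operation region $\cR$ and the operation margin $\widehat\cR$. The acceptable outputs are
\begin{itemize}
\item the correct estimate only, if $\g\in\cR$;
\item the correct estimate or a collision report, if $\g\in\widehat\cR$;
\item a collision report only, if $\g\notin\cR\cup\widehat\cR$.
\end{itemize}
The receiver of \cite{Luo} has $\mathcal T=\{1\}$. Its $(\mathcal D,\cR_{\mathcal D})$-decoders correspond to $\mathcal T=\mathcal D$, with all other users regarded as interfering. Section III of \cite{Luo} is the case in which $\widehat\cR$ is the complement of $\cR$.

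Let $P_e(\g)$ be the maximum, over the messages $\w$, of the probability of an unacceptable output given $(\g,\w)$. As in \cite{Luo}, this probability includes the randomness of the codebooks. For weight exponents $\alpha(\g)\ge0$, the generalized error performance is
\[
\GEP(\alpha)=\sum_{\g}\pi(\g)P_e(\g),\qquad
\pi(\g)=\frac{e^{-N\alpha(\g)}}{\sum_{\tilde\g}e^{-N\alpha(\tilde\g)}}.
\]
We write $\GEP^*$ for its infimum over all decoders, randomized or not.

A \emph{hypothesis} is a pair $h=(\g,\w)$, where $\w$ lists the messages of the regular users. The \emph{overlap} of $h$ and $h'$ is $S=\{k\in[K]:(g_k,w_k)=(g'_k,w'_k)\}$. Two hypotheses \emph{conflict} if no output is acceptable for both. This happens exactly when one of $\g,\g'$ lies in $\cR$ and, in addition, either $\mathcal T\not\subseteq S$ or the other lies outside $\cR\cup\widehat\cR$. We call $\tau=(\g,\g',S)$ a \emph{conflict triple} if it arises from two conflicting hypotheses. In a conflict triple, $g_k=g'_k$ for $k\in S$, and $m_k(g_k)\ge2$ whenever $k\in[K]\setminus S$ and $g_k=g'_k$.

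\section{A Coding Theorem and Its Converse at Finite Length}
\label{sec:lp}

In this section $P_{g_k}$ and $W_{\g}$ are arbitrary. In particular, the codes may have constant composition and the channel may have memory within the slot.

A \emph{configuration} is a pair $a=(\g,\x)$ with each $\x_k$ in the support of $P_{g_k}$. For $V\subseteq[K]$, its restriction $a_V=(g_k,\x_k)_{k\in V}$ is a \emph{partial configuration} on $V$. The set $V$ may be empty. For $a=(\g,\x)$ and a partial configuration $b=(g'_k,\x'_k)_{k\in V}$, define
\begin{align*}
p(a,\y)&=\pi(\g)\,W_{\g}(\y|\x)\prod_{k\in[K]}P_{g_k}(\x_k),\\
\mu_{\g}(b)&=\prod_{k\in V}\bigl(m_k(g'_k)-\mathbf 1\{g'_k=g_k\}\bigr)P_{g'_k}(\x'_k).
\end{align*}
Thus $\mu_{\g}(b)$ is the expected number of occurrences of $b$ among the codewords that were not sent. Let $\mathcal E$ be the set of $(a,a',S)$ such that $(\g,\g',S)$ is a conflict triple and $\x_S=\x'_S$. Define
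\begin{equation}\label{eq:primal}
\Lambda=\min_{\beta\ge0}\ \sum_{a,\y}p(a,\y)\sum_b\mu_{\g}(b)\,\beta(a,b,\y),
\end{equation}
where $b$ ranges over the partial configurations on all sets $V$, subject to
\begin{equation}\label{eq:cover}
\sum_{V\subseteq[K]\setminus S}\bigl[\beta(a,a'_V,\y)+\beta(a',a_V,\y)\bigr]\ge1
\qquad\text{for all }(a,a',S)\in\mathcal E\text{ and all }\y .
\end{equation}
One can read $\beta(a,b,\y)$ as the evidence against $a$ that is supplied by finding $b$ in the codebooks. The constraint asks for enough evidence against one member of every conflicting pair. The objective is the expected evidence against the truth.

\begin{theorem}\label{thm:lp}
For every system described in Section \ref{sec:model} and every $N\ge1$,
\[
2^{-(K+1)}\Lambda\ \le\ \GEP^*\ \le\ 2\Lambda .
\]
\end{theorem}

Appendix \ref{app:lp} contains the proof.

For one user with one code, the random coding union bound is the cost of a particular feasible $\beta$. Theorem \ref{thm:lp} shows that union bounds of the form \eqref{eq:primal} describe the optimal receiver for any number of users.

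Suppose that the channel and the codeword distributions are invariant under permutations of the $N$ positions. Averaging over permutations shows that $\beta$ may be taken to depend on the sequences only through their joint type. For fixed users, alphabets and code index sets, $\Lambda$ is then the value of a linear program whose numbers of variables and constraints are polynomial in $N$.

\section{Exact Order for Memoryless Channels}
\label{sec:order}

We now make two assumptions.
\begin{enumerate}
\item[(A1)] The channel is memoryless and the symbols of each codeword are i.i.d. The single-letter distributions, the rates, the regions and the finite numbers $\alpha(\g)$ do not depend on $N$.
\item[(A2)] The single-letter channel satisfies $W_{\g}(y|x)>0$ for all $\g$, all $y$, and all $x$ in the support of the input distributions.
\end{enumerate}
Adding a constant to $\alpha$ does not change $\pi$, so we normalize $\min_{\g}\alpha(\g)=0$. For large $N$, the set of conflict triples does not depend on $N$. We attach three numbers $E_\tau,\kappa_\tau,\nu_\tau$ to each of them.

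Fix $\tau=(\g,\g',S)$ and put $A=[K]\setminus S$. Write $P_k,r_k,W$ for the single-letter quantities of $\g$, and use primes for those of $\g'$. Let $\Omega$ be the set of letters $\omega=(z,x_A,x'_A)$, where $z=(x_S,y)$ and each input ranges over the support of its distribution. Put $x=(x_S,x_A)$ and $x'=(x_S,x'_A)$. Let
\[
A_0=\{k\in A:r_k=0\},\qquad \cV=\{V:A_0\subseteq V\subseteq A\}.
\]
For a distribution $Q$ on $\Omega$, define the functions
\[
d=\log\frac{Q(x,y)}{W(y|x)\prod_{k\in[K]}P_k(x_k)}+\alpha(\g),\qquad
\iota_V=\log\frac{Q(x_V|z)}{\prod_{k\in V}P_k(x_k)}-\sum_{k\in V}r_k .
\]
Define $A'_0,\cV',d',\iota'_V$ in the same way from $\g'$ and $x'$. Put
\[
f_V=d'+\iota_V\quad(V\in\cV),\qquad f'_V=d+\iota'_V\quad(V\in\cV'),
\]
and let
\begin{equation}\label{eq:E}
E_\tau=\min_Q\ \max\Bigl\{\max_{V\in\cV}\E_Qf_V,\ \max_{V\in\cV'}\E_Qf'_V\Bigr\}.
\end{equation}
Up to constants, $\E_Qd$ and $\E_Q\iota_V$ are divergences that are convex in $Q$. Hence \eqref{eq:E} is a convex program. A similar maximum over user subsets appears, for two users, in \cite[Theorem 1]{SMG}.

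\begin{lemma}\label{lem:kkt}
The program \eqref{eq:E} has a strictly positive minimizer $Q$ under which $X_A$ and $X'_A$ are conditionally independent given $Z$. For such a $Q$, there is a probability vector $(\rho,\rho')$ with
\begin{equation}\label{eq:mult}
\sum_{V\in\cV}\rho_Vf_V+\sum_{V\in\cV'}\rho'_Vf'_V=E_\tau\quad\text{at every point of }\Omega .
\end{equation}
\end{lemma}

The lemma is proved in Appendix \ref{app:kkt}. Fix such a $Q$, and call a probability vector satisfying \eqref{eq:mult} a \emph{multiplier}. Multipliers form a convex set, so there is one whose support contains all other supports. Fix one with this property and put
\[
\cL=\{V:\rho_V>0\},\qquad \cL'=\{V:\rho'_V>0\},\qquad s=\sum_V\rho'_V .
\]
If $s\in\{0,1\}$, set $\kappa_\tau=\nu_\tau=0$.

Now let $0<s<1$. Let $V_0$ be the intersection of the members of $\cL$. Consider the users that lie in some member of $\cL$ but not in $V_0$, and group together those that lie in exactly the same members. We call these groups the \emph{critical classes} of $\cL$. Define $V'_0$ and the critical classes of $\cL'$ likewise. For critical classes of $\cL$ and of $\cL'$, respectively, put
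\[
\theta_C=1+\frac1s\sum_{V\supseteq C}\rho_V,\qquad
\theta'_C=1+\frac1{1-s}\sum_{V\supseteq C}\rho'_V,
\]
and let $\gamma=\frac12\sum_C\theta_C$ and $\gamma'=\frac12\sum_C\theta'_C$. Define a function $\zeta$ on $\Omega$ by
\begin{equation}\label{eq:zeta}
(1-s)\zeta=f'_{V'_0}-E_\tau+\frac1s\sum_V\rho_V(f_V-f_{V_0}).
\end{equation}
Finally, set
\begin{equation}\label{eq:kappa}
(\kappa_\tau,\nu_\tau)=
\begin{cases}
\bigl(\tfrac12+s\gamma+(1-s)\gamma',\ 0\bigr)&\text{if }\zeta\not\equiv0,\\[2pt]
(\gamma,\ 0)&\text{if }\zeta\equiv0,\ \gamma=\gamma',\\[2pt]
\bigl(\gamma'+(\gamma-\gamma')/\theta_*,\ n_*-1\bigr)&\text{if }\zeta\equiv0,\ \gamma>\gamma'.
\end{cases}
\end{equation}
Here $\theta_*=\max_C\theta_C$, and $n_*$ is the number of classes attaining this maximum. If $\zeta\equiv0$ and $\gamma<\gamma'$, the last line is used with primed and unprimed quantities exchanged.

\begin{theorem}\label{thm:order}
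Under (A1) and (A2), there are constants $0<c_1\le c_2<\infty$, depending on the system but not on $N$, such that for all large $N$,
\[
c_1\sum_\tau\frac{(\log N)^{\nu_\tau}}{N^{\kappa_\tau}}\,e^{-NE_\tau}
\ \le\ \GEP^*\ \le\
c_2\sum_\tau\frac{(\log N)^{\nu_\tau}}{N^{\kappa_\tau}}\,e^{-NE_\tau}.
\]
The sums run over all conflict triples.
\end{theorem}

Appendix \ref{app:order} contains the proof, which uses the estimates of Appendix \ref{app:sums}.

Informally, the users of a critical class are on the border between being decodable and acting as noise. The number $\theta_C$ plays the part of Gallager's $1+\rho$, and each class has its own value.

\section{Examples}
\label{sec:ex}

In each example we exhibit a positive $Q$ and a probability vector satisfying \eqref{eq:mult} with some constant $E$, such that no mean in \eqref{eq:E} exceeds $E$. By convexity, $Q$ is then a minimizer and $E_\tau=E$.

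\emph{One user.} Let $K=1$, with one code of rate $0<r<I(X;Y)$ that must be decoded. Take both marginals of $Q$ to be Gallager's tilted distribution with the optimal parameter $\rho\in(0,1]$. Then $d+\rho\,\iota_{\{1\}}$ is constant. Above the critical rate, $\cL=\cL'=\{\emptyset,\{1\}\}$, $\theta=1+\rho$ and $\zeta\equiv0$, so $\kappa=(1+\rho)/2$. At and below the critical rate, $\cL=\cL'=\{\{1\}\}$ and $\zeta\not\equiv0$, so $\kappa=1/2$. These are the known orders \cite{Gal73,AW,SMG2,Honda}.

\emph{Coded interference.} Let $K=2$, $M=0$ and $\mathcal T=\{1\}$. Each user has one code, and the single code index vector lies in $\cR$. The channel is $Y=X_1\oplus X_2\oplus T$ with independent noise $T$. The input $X_1$ is uniform, and $P_2(1),P_T(1)\in(0,\frac12)$. Choose $1<\theta_2<\theta_1<2$ and write $U=X_1\oplus Y$. Under $Q$, let $Y$ be uniform and independent of $(U,X_2)$, with
\[
Q(x_2|u)=\frac{P_2(x_2)P_T(x_2\oplus u)^{1/\theta_2}}{F(u)},\qquad
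Q(u)\propto F(u)^{\theta_2/\theta_1},
\]
where $F(u)$ is the normalizing constant. Take the rates
\[
r_1=\log2-H_Q(U),\qquad r_2=\E_Q\log\frac{Q(X_2|U)}{P_2(X_2)},
\]
which are positive. Let $E=D(Q\|P_1P_2W)$.

For the triple with $S=\emptyset$, use this $Q$ for both marginals. Then $\iota_{\{1\}}$ and $\iota_{\{1,2\}}$ have mean zero, and $\E_Q\iota_{\{2\}}=-I_Q(X_2;U)<0$. Substitution gives
\begin{equation}\label{eq:ex}
d+(\theta_1-\theta_2)\,\iota_{\{1\}}+(\theta_2-1)\,\iota_{\{1,2\}}\equiv E .
\end{equation}
Hence the weights $1-\theta_1/2$, $(\theta_1-\theta_2)/2$ and $(\theta_2-1)/2$ on $\emptyset$, $\{1\}$ and $\{1,2\}$, used on both sides, form a multiplier of largest support. The critical classes are $\{1\}$ and $\{2\}$, with parameters $\theta_1$ and $\theta_2$, and $\zeta\equiv0$.

The only other triple has $S=\{2\}$. As $\theta_1\to1$, we have $E\to0$ and $r_1\to I(X_1;Y)<I(X_1;Y|X_2)$. The exponent of that triple is continuous in $r_1$ and positive at the limit. So for $\theta_1$ close enough to $1$,
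\[
\GEP^*=\Theta\bigl(N^{-(\theta_1+\theta_2)/2}e^{-NE}\bigr).
\]

The bounds of \cite[Theorem 4]{Luo} and \cite[Theorem 5]{THL} must assign the code index vector to $\mathcal D=\{1\}$ or to $\mathcal D=\{1,2\}$. They then contain a term with Gallager's exponent for decoding $\mathcal D$. By its standard variational form, that exponent is at most $\E_{\tilde Q}d+\max\{0,\E_{\tilde Q}\iota_{\mathcal D}\}$ for every $\tilde Q$, with $d$ and $\iota_{\mathcal D}$ formed from $\tilde Q$. At $\tilde Q=Q$ this expression equals $E$. The functions $\iota_{\{1\}}$ and $\iota_{\{1,2\}}$ are linearly independent modulo constants. We can therefore perturb $Q$ so that, to first order, the mean of $\iota_{\mathcal D}$ is unchanged and the mean of the other increases. By \eqref{eq:ex}, the mean of $d$ then decreases to first order. Both earlier bounds thus have an exponent strictly smaller than $E$.

\emph{A logarithmic factor.} Let $K=3$, $M=0$ and $\mathcal T=\{1\}$. User 1 has a single codeword and does not affect the output, so the task is pure collision detection. Users 2 and 3 send uniform bits over separate binary symmetric channels with noise law $P_T$, where $P_T(1)\in(0,\frac12)$. Fix $\theta>1$ and let $Q_T\propto P_T^{1/\theta}$. Each of the two users has a code of rate $\log2-H(Q_T)$ and a code of rate $\log2$. Let $\g$ use both low rates and let $\g'$ use both high rates. Take $\cR=\{\g\}$ and put the two mixed vectors in the margin. Let $\alpha(\g')=E=2D(Q_T\|P_T)$, and let $\alpha=0$ elsewhere.

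The only conflict triples are $(\g,\g',\{1\})$ and its mirror image. Under $Q$, let the outputs be uniform, with independent noises of law $Q_T$ on the unprimed side and $P_T$ on the primed side. Then $d'\equiv E$ and $d+(\theta-1)(\iota_{\{2\}}+\iota_{\{3\}})\equiv E$. Also $\iota_{\{2,3\}}=\iota_{\{2\}}+\iota_{\{3\}}$, and $\E_Q\iota'_V<0$ for $V\ne\emptyset$. For any $0<s<1/\theta$, this gives a multiplier with $\cL'=\{\emptyset\}$ and with all subsets of $\{2,3\}$ in $\cL$. Hence $\zeta\equiv0$, $\gamma=\theta_*=\theta$, $\gamma'=0$ and $n_*=2$, so
\[
\GEP^*=\Theta\Bigl(\frac{\log N}{N}\,e^{-NE}\Bigr).
\]

\section{Further Discussions}

Both converses concern the random codebooks that are part of the model of \cite{Luo}. Expurgated or structured codes may do better. The decoder of Theorem \ref{thm:lp} examines all hypotheses, so its complexity is in general exponential in $N$, even when the linear program is small. We do not know whether the exponential dependence on $K$ in Theorem \ref{thm:lp} is necessary.

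Theorem \ref{thm:order} does not give the leading constant. It also does not cover constant composition codes or channels with zero transition probabilities, although Theorem \ref{thm:lp} does. Some condition like (A2) is needed for \eqref{eq:kappa}, since singular channels have a different polynomial factor even for one user \cite{AW}.

\section{Conclusion}

For distributed random coding over a finite-alphabet channel, one linear program determines the optimal generalized error performance at every codeword length, up to a factor that depends only on the number of regular users. For positive memoryless channels and i.i.d.\ codebooks, the exponent, the polynomial factor and the logarithmic factor all follow from single-letter convex programs and their multipliers.

\appendices

\section{Proof of Theorem \ref{thm:lp}}
\label{app:lp}

Given the codebooks, each hypothesis $h$ determines a configuration $a_h$.

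\textbf{Step I: Achievability.} Let $\beta$ be optimal. On receiving $\y$, give $h=(\g,\w)$ the score $\sum\beta(a_h,b,\y)$. The sum runs over all $V\subseteq[K]$ and all choices of $(g'_k,w'_k)\ne(g_k,w_k)$ for $k\in V$, and $b$ is the partial configuration formed by the chosen codewords. Retain the hypotheses whose score is less than $1/2$. By \eqref{eq:cover}, no two retained hypotheses conflict.

If some retained hypothesis has $\g\in\cR$, output its $(\g_{\mathcal T},\w_{\mathcal T})$. This is its only acceptable output, so the output is acceptable for every retained hypothesis. Otherwise report a collision, which is again acceptable for every retained hypothesis.

An error therefore requires the true hypothesis to have score at least $1/2$. The codewords that were not sent are independent of the sent codewords and the output. By Markov's inequality, for every $\w$,
\[
\pi(\g)\Pr\{\text{error}\mid\g,\w\}\le2\sum_{\x,\y}p((\g,\x),\y)\sum_b\mu_{\g}(b)\,\beta((\g,\x),b,\y).
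\]
Maximizing over $\w$ and summing over $\g$ gives $\GEP^*\le2\Lambda$.

\textbf{Step II: The dual program.} By linear programming duality, $\Lambda$ is the maximum of $\sum\xi(a,a',S,\y)$ over nonnegative functions $\xi$ of $(a,a',S)\in\mathcal E$ and $\y$, subject to
\begin{equation}\label{eq:dual}
\sum_{(a',S):\ S\cap V=\emptyset,\ a'_V=b}\bigl[\xi(a,a',S,\y)+\xi(a',a,S,\y)\bigr]\le p(a,\y)\,\mu_{\g}(b)
\end{equation}
for all $a$, $\y$, $V$ and all $b$ on $V$. Let $\xi$ be optimal.

Put $\mu(a)=\prod_{k\in[K]}m_k(g_k)P_{g_k}(\x_k)$. For $(a,a',S)\in\mathcal E$, the expected number of ordered pairs of hypotheses with overlap $S$ and configurations $a,a'$ is $\mu(a)\mu_{\g}(a'_{[K]\setminus S})$. This number is positive and symmetric in $a,a'$. Define
\[
\lambda(a,a',S,\y)=\frac{\xi(a,a',S,\y)+\xi(a',a,S,\y)}{\mu(a)\,\mu_{\g}(a'_{[K]\setminus S})}.
\]
When $\mu_{\g}(b)>0$, constraint \eqref{eq:dual} becomes
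\begin{equation}\label{eq:link}
\sum_{(a',S):\ S\cap V=\emptyset,\ a'_V=b}\mu_{\g}\bigl(a'_{[K]\setminus(S\cup V)}\bigr)\,\lambda(a,a',S,\y)\le\frac{p(a,\y)}{\mu(a)} .
\end{equation}

\textbf{Step III: Converse.} Fix $\y$. All expectations in this step are over the codebooks. Put $q_h=p(a_h,\y)/\mu(a_h)$. This is the joint probability of $h$ and $\y$ given the codebooks, when $\g\sim\pi$ and the messages are uniform. For conflicting $h,h'$ with overlap $S$, put $\lambda_{hh'}=\lambda(a_h,a_{h'},S,\y)$. For other pairs put $\lambda_{hh'}=0$. By the definition of $\lambda$,
\begin{equation}\label{eq:total}
\sum_{\y}\E\sum_{h,h'}\lambda_{hh'}=2\Lambda .
\end{equation}
Let $\ell_h=\sum_{h'}\lambda_{hh'}$, and define
\[
\tilde\lambda_{hh'}=\frac{\lambda_{hh'}}{\ell_h/q_h+\ell_{h'}/q_{h'}}
\]
if $\lambda_{hh'}>0$, and $\tilde\lambda_{hh'}=0$ otherwise. By \eqref{eq:link}, $\lambda_{hh'}>0$ implies $q_h,q_{h'}>0$. The array $\tilde\lambda$ is symmetric and satisfies $\sum_{h'}\tilde\lambda_{hh'}\le q_h$.

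Any output is unacceptable for at least one member of each conflicting pair. The hypotheses for which it is unacceptable therefore have total $q$-weight at least $\frac12\sum_{h,h'}\tilde\lambda_{hh'}$. Since the maximum over messages is at least the average,
\begin{equation}\label{eq:match}
\GEP^*\ge\frac12\sum_{\y}\E\sum_{h,h'}\tilde\lambda_{hh'} .
\end{equation}

Fix conflicting $h,h'$ and condition on their codewords. Group the terms $\lambda_{hh''}$ of $\ell_h$ according to the set $V$ of regular users at which $h''$ agrees with $h'$ but not with $h$. Let $S''$ be the overlap of $h''$ with $h$. For $k\notin S''\cup V$, the codeword of $h''$ is independent of the conditioning, and its message has at most $m_k(g''_k)-\mathbf 1\{g''_k=g_k\}$ possible values. The conditional mean of a group is thus at most the left side of \eqref{eq:link} with $a=a_h$ and $b=(a_{h'})_V$. So it is at most $q_h$.

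There are at most $2^K$ groups, and the same argument applies to $\ell_{h'}$. Hence the denominator of $\tilde\lambda_{hh'}$ has conditional mean at most $2^{K+1}$, while the numerator is fixed by the conditioning. Jensen's inequality gives $\E\tilde\lambda_{hh'}\ge2^{-(K+1)}\E\lambda_{hh'}$. Combining this with \eqref{eq:total} and \eqref{eq:match} completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:kkt}}
\label{app:kkt}

For a probability vector $(\rho,\rho')$, let $G(Q)=\sum\rho_V\E_Qf_V+\sum\rho'_V\E_Qf'_V$ and $s=\sum\rho'_V$. By the minimax theorem, $(\rho,\rho')$ can be chosen so that $\min G=E_\tau$. Every minimizer of \eqref{eq:E} then minimizes $G$. Since $\E_Q\iota_{A_0}\ge0$ and $\E_Q\iota'_{A'_0}\ge0$, we have $E_\tau\ge\max\{\alpha(\g),\alpha(\g')\}$.

Let $Q^\circ$ be the distribution under which $(X,Y)$ has law $W\prod_kP_k$ and $X'_A$ is independent of it, with law $\prod_{k\in A}P'_k$. By (A2), $Q^\circ$ is positive. If $s=1$, then
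\begin{equation}\label{eq:sone}
G(Q^\circ)=\alpha(\g)-\sum_V\rho'_V\sum_{k\in V}r'_k .
\end{equation}

Consider replacing $Q$ by $(1-\epsilon)Q+\epsilon Q^\circ$ for small $\epsilon$. Each of our convex functions increases by at most $O(\epsilon)$. If the $(X,Y)$-marginal of $Q$ has a zero, then $\E_Qd$ decreases by at least a constant times $\epsilon\log(1/\epsilon)$. The same holds for $\E_Qd'$ and the $(X',Y)$-marginal.

Suppose that $E_\tau>\max\{\alpha(\g),\alpha(\g')\}$. By \eqref{eq:sone} and its mirror image, $0<s<1$. Both $\E_Qd$ and $\E_Qd'$ then have positive weight in $G$, so both marginals of any minimizer are positive.

Suppose instead that $E_\tau=\alpha(\g)$; the remaining case is symmetric. Any minimizer then has the same $(X,Y)$-marginal as $Q^\circ$, and has $\E_Q\iota'_V\le0$ for all $V\in\cV'$. Mixing with $Q^\circ$ preserves these properties and leaves each $\E_Q\iota_V$ unchanged. If the $(X',Y)$-marginal has a zero, a small amount of mixing also decreases $\E_Qd'$. So there is again a minimizer with both marginals positive.

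The objective depends only on these two marginals. Their conditionally independent coupling is therefore a positive minimizer.

Write $\langle f,\Delta\rangle=\sum_\omega f(\omega)\Delta(\omega)$. At a positive $Q$, the derivative of $Q\mapsto\E_Qf_V$ in a direction $\Delta$ of zero sum is $\langle f_V,\Delta\rangle$, and likewise for $f'_V$. Since $Q$ minimizes $G$, the left side of \eqref{eq:mult} is constant. Its mean is $G(Q)=E_\tau$. \hfill$\blacksquare$

\section{Two Estimates for Sums}
\label{app:sums}

From now on $N$ is large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend neither on $N$ nor on the sequences involved, and $c$ denotes such a constant. For a function $\phi$ on $\Omega$, let $\bar\phi=\sum_{i=1}^N\phi(\omega_i)$.

\begin{lemma}\label{lem:sums}
Let $\omega_1,\dots,\omega_N$ be i.i.d.\ with a positive law $Q$ on $\Omega$, and let $\phi:\Omega\to\mathbb R^t$ with $t\ge0$.

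(a) Let $o$ be a function on $\Omega$ such that no nontrivial linear combination of the components of $\phi$ is a function of $o$. Call a sequence $\oo=(o(\omega_i))_{i\le N}$ \emph{typical} if each value occurs at least half its expected number of times. Given a typical $\oo$, the probability that $\bar\phi$ lies in any given unit cube is $\lesssim N^{-t/2}$.

(b) Suppose that $\E_Q\phi=0$ and that no nontrivial linear combination of the components is constant. Let $\Delta$ have zero sum and satisfy $\langle\phi,\Delta\rangle=0$. For a fixed $\epsilon>0$, let $\cW$ be the set of sequences whose letter counts are all within $\epsilon\sqrt N$ of $NQ+\sqrt N\Delta$. Then there is a constant $B$ such that, uniformly in $\|v\|_\infty\le N^{1/4}$,
\[
Q^N\bigl(\cW\cap\{\|\bar\phi-v\|_\infty\le B\}\bigr)\gtrsim N^{-t/2}.
\]
\end{lemma}

\begin{IEEEproof}
(a) The differences $\phi(\omega)-\phi(\tilde\omega)$ with $o(\omega)=o(\tilde\omega)$ span $\mathbb R^t$. Choose $t$ such pairs whose differences $v_1,\dots,v_t$ form a basis. For each pair reserve at least $cN$ positions carrying its value of $o$, with the reserved sets disjoint. Condition on everything except which member of the pair occurs at those reserved positions where one of the two does occur. Except with exponentially small probability, each pair has $\gtrsim N$ such positions. Then $\bar\phi$ is a fixed vector plus $\sum_iB_iv_i$, where the $B_i$ are independent binomial variables with point masses $\lesssim N^{-1/2}$. A unit cube corresponds to a bounded number of values of $(B_1,\dots,B_t)$.

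(b) Choose $t+1$ letters whose values of $\phi$ are affinely independent. Give the other letters arbitrary integer counts within $\epsilon'\sqrt N$ of the center $NQ+\sqrt N\Delta$. The conditions that the counts sum to $N$ and that $\bar\phi=v$ determine real counts for the chosen letters. The center satisfies these conditions with $v=0$, so these counts lie within $O(\epsilon'\sqrt N+N^{1/4})$ of the center. Round them to integers while keeping the total. This changes $\bar\phi$ by a bounded amount. For small $\epsilon'$, we obtain $\gtrsim N^{(|\Omega|-t-1)/2}$ types in the required set. By Stirling's formula, each has probability $\gtrsim N^{-(|\Omega|-1)/2}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:order}}
\label{app:order}

\textbf{Step I: Reduction to one triple.} Fix $\tau$ and drop it from the subscripts. Let $L=\log N$. We construct
\begin{itemize}
\item a function $\beta\ge0$ that satisfies the constraints \eqref{eq:cover} belonging to $\tau$ and has cost $\lesssim N^{-\kappa}L^\nu e^{-NE}$;
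\item a feasible point of \eqref{eq:dual} with value $\gtrsim N^{-\kappa}L^\nu e^{-NE}$.
\end{itemize}
The sum of these functions $\beta$ over the finitely many triples is feasible for \eqref{eq:primal}. Together with Theorem \ref{thm:lp}, the two constructions therefore prove the theorem.

Identify the tuples $(a,a',S,\y)$ belonging to $\tau$ with the sequences in $\Omega^N$. For $k\in A$ we have $m_k(g'_k)-\mathbf 1\{g'_k=g_k\}\asymp e^{Nr'_k}$, because $g'_k=g_k$ forces $r'_k>0$. Also $\pi(\g)\asymp e^{-N\alpha(\g)}$. By conditional independence under $Q$,
\begin{equation}\label{eq:change}
p(a,\y)\,\mu_{\g}(a'_V)\asymp Q^N(\z,\x_A,\x'_V)\,e^{-\bar f'_V},\qquad V\in\cV'.
\end{equation}
This statement, and those below, have mirror images obtained by exchanging the primed and unprimed sides.

Let $\cB\subseteq\Omega^N$ and $\vartheta>0$. Suppose that at every point of $\cB$,
\begin{equation}\label{eq:crit}
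\vartheta\,Q^N(\cB\mid\z,\x_A,\x'_V)\lesssim e^{-\bar f'_V}\qquad\text{for all }V\in\cV',
\end{equation}
and that the mirror image holds as well. Take $\xi=c\,\vartheta\,Q^N\mathbf 1_{\cB}$ on the tuples of $\tau$, and $\xi=0$ elsewhere. Let $c$ be small. By \eqref{eq:change}, the first term on the left of \eqref{eq:dual} then sums to at most half the right side when $V\in\cV'$. For any other $V\subseteq A$, sum the inequality for $V\cup A'_0$ over the added codewords. Their factors in $\mu_{\g}$ are probability distributions, so the inequality for $V$ follows. The second term is handled by the mirror image. Hence \eqref{eq:crit} and its mirror image imply
\begin{equation}\label{eq:low}
\Lambda\gtrsim\vartheta\,Q^N(\cB).
\end{equation}

\textbf{Step II: Sets outside the support, and the case $s\in\{0,1\}$.} Every function $f$ among the $f_V$ and $f'_V$ has mean at most $E$. Call it \emph{active} if equality holds. By \eqref{eq:mult}, those in the support of the multiplier are active.

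Tucker's theorem \cite{Tucker} states that, for finitely many vectors $v_i$, there are numbers $t_i\ge0$ with $\sum_it_iv_i=0$ and a vector $\Delta$ with $\langle v_i,\Delta\rangle\le0$, such that $t_i-\langle v_i,\Delta\rangle>0$ for all $i$. Apply it to the active functions minus $E$. These have mean zero, so we may subtract a multiple of $Q$ from $\Delta$ and assume that $\Delta$ has zero sum. Our multiplier has the largest support, so $\langle f,\Delta\rangle<0$ for active $f$ outside the support. By \eqref{eq:mult}, $\langle f,\Delta\rangle=0$ for $f$ in the support. Define $\cW$ as in Lemma \ref{lem:sums}, with this $\Delta$ and a small $\epsilon$. Inactive functions have a slack of order $N$ on $\cW$. Hence
\begin{equation}\label{eq:slack}
\bar f\le NE-c\sqrt N\quad\text{on }\cW,\text{ for every $f$ outside the support.}
\end{equation}

Suppose that $s=1$; the case $s=0$ is symmetric. By \eqref{eq:mult} and convexity, $Q$ minimizes the function $G$ formed from our multiplier. Then \eqref{eq:sone} and $E\ge\alpha(\g)$ give $E=\alpha(\g)$ and $\cL'=\{A'_0\}$. So $f'_{A'_0}\equiv E$. For the upper bound, set $\beta(a,\emptyset,\y)=1$ for all $a$ with index $\g$, at cost $\pi(\g)\le e^{-NE}$. For the lower bound, \eqref{eq:slack} shows that \eqref{eq:crit} and its mirror image hold with $\cB=\cW$ and $\vartheta=e^{-NE}$. Lemma \ref{lem:sums}(b) with $t=0$ gives $Q^N(\cW)\gtrsim1$. This settles the case, and from now on $0<s<1$.

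\textbf{Step III: Structure of the critical classes.} For $U,V\in\cL$,
\[
\E_Q[\iota_{U\cup V}+\iota_{U\cap V}-\iota_U-\iota_V]
=I_Q(X_{U\setminus V};X_{V\setminus U}\mid X_{U\cap V},Z)\ge0 .
\]
Both $U$ and $V$ maximize the mean of $\iota$ over $\cV$, so the mutual information vanishes. Thus $\iota_{U\cup V}+\iota_{U\cap V}=\iota_U+\iota_V$ pointwise. Moving a little weight from $U,V$ to $U\cup V,U\cap V$ gives another multiplier. By maximality of the support, $\cL$ is closed under unions and intersections. In particular $V_0\in\cL$, and so $1<\theta_C<1/s$.

For a critical class $C$, let $V_C$ be the smallest member of $\cL$ containing it. Let $\tilde C\subseteq V_C$ be another critical class. Every member of $\cL$ that contains $C$ contains $\tilde C$, and some member contains $\tilde C$ but not $C$. Hence $\theta_{\tilde C}>\theta_C$. Taking unions with the sets $V_C$ gives two facts.
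\begin{enumerate}
\item[(F1)] For each real $t$, the union $V(t)$ of $V_0$ and all classes with $\theta_C>t$ lies in $\cL$. It stays in $\cL$ when any classes with $\theta_C=t$ are added.
\item[(F2)] If $U\subseteq V$ lie in $\cL$, then adding the classes of $V\setminus U$ to $U$ one at a time, in nonincreasing order of $\theta_C$, gives a chain in $\cL$.
\end{enumerate}

Put $j_C=\iota_{V_C}-\iota_{V_C\setminus C}$. Suppose that $U$ and $U\cup C$ lie in $\cL$, with $C\not\subseteq U$. Then $U\cup V_C=U\cup C$ and $U\cap V_C=V_C\setminus C$. The pointwise identity gives
\[
j_C=\iota_{U\cup C}-\iota_U=\log\frac{Q(x_C|z,x_U)}{\prod_{k\in C}P_k(x_k)}-\sum_{k\in C}r_k .
\]
By (F2), $\iota_V=\iota_{V_0}+\sum_{C\subseteq V}j_C$ for all $V\in\cL$. Each $j_C$ is a difference of two functions in the support, so $\E_Qj_C=0$ and $\langle j_C,\Delta\rangle=0$.

The function $j_C$ must depend on $x_C$. Otherwise the ratio above would equal $1$ and $j_C$ would be a negative constant, because all users of rate zero lie in $V_0$. Define $j'_C$ in the same way. In a linear combination ordered as in (F2), the last class with a nonzero coefficient gives the only term that depends on that class's inputs. This proves a third fact.
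\begin{enumerate}
\item[(F3)] For $V\in\cL$ and $V'\in\cL'$, no nontrivial linear combination of the $j_C$ with $C\not\subseteq V$ and the $j'_C$ with $C\not\subseteq V'$ is a function of $(z,x_V,x'_{V'})$.
\end{enumerate}

Equations \eqref{eq:zeta} and \eqref{eq:mult} now give
\begin{equation}\label{eq:ident}
f'_{V'_0}=E+(1-s)\zeta-\sum_C(\theta_C-1)j_C,\qquad
f_{V_0}=E-s\zeta-\sum_C(\theta'_C-1)j'_C .
\end{equation}
The first equation shows that $\zeta$ is a function of $(z,x_A,x'_{V'_0})$. The second shows that it is a function of $(z,x_{V_0},x'_A)$. Since $\Omega$ is a product set, $\zeta$ is a function of
\[
o=(z,x_{V_0},x'_{V'_0}).
\]
Also $\E_Q\zeta=0$ and $\langle\zeta,\Delta\rangle=0$. Let $\delta=0$ if $\zeta\equiv0$, and $\delta=1$ otherwise.

\textbf{Step IV: A piecewise linear minimization.} Let $n$ and $n'$ be the numbers of critical classes on the two sides. Let $n'(V)$ be the number of critical classes of $\cL'$ contained in $V$. Consider vectors $u=(\eta,J,J')\in\mathbb R^{\delta}\times\mathbb R^{n}\times\mathbb R^{n'}$, where $\eta=0$ if $\delta=0$. Put $J_V=\sum_{C\subseteq V}J_C$ and $\Gamma(J)=\max_{V\in\cL}J_V\ge0$, and likewise with primes. Define
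\begin{align*}
\Psi_1&=\gamma L+(1-s)\eta-\sum_C(\theta_C-1)J_C+\Gamma'(J'),\\
\Psi_2&=\gamma'L-s\eta-\sum_C(\theta'_C-1)J'_C+\Gamma(J),\qquad \Psi=\max\{\Psi_1,\Psi_2\}.
\end{align*}
To a sequence in $\Omega^N$ we assign the vector with $\eta=\bar\zeta$, $J_C=\bar j_C+L/2$ and $J'_C=\bar j'_C+L/2$. By \eqref{eq:ident}, for $V\in\cL'$,
\begin{equation}\label{eq:key}
e^{-\bar f'_V}=N^{(n+n'(V))/2}\exp\bigl\{-NE-\Psi_1+\Gamma'(J')-J'_V\bigr\}.
\end{equation}
The mirror image holds with $\Psi_2$.

We claim that $\min_u\Psi=\kappa_0L$, where $\kappa_0=\kappa-\delta/2$. We also claim that the minimizers form a set $L\cF$, where $\cF$ is a fixed compact simplex of dimension $\nu$, and that $\Psi_1=\Psi_2$ on this set.

By the definitions of $\theta_C$ and $\theta'_C$,
\begin{equation}\label{eq:avg}
s\Psi_1+(1-s)\Psi_2=\bigl(s\gamma+(1-s)\gamma'\bigr)L
+\sum_{V\in\cL}\rho_V\bigl(\Gamma(J)-J_V\bigr)+\sum_{V\in\cL'}\rho'_V\bigl(\Gamma'(J')-J'_V\bigr).
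\end{equation}
Both sums are nonnegative. By (F2), they vanish only at $J=0$ and $J'=0$, respectively. There, $\Psi_1=\Psi_2$ holds exactly when $\eta=(\gamma'-\gamma)L$. This proves the claims, with a single minimizer, in the first two cases of \eqref{eq:kappa}.

Now let $\delta=0$ and $\gamma>\gamma'$; the opposite inequality is symmetric. Put $\sigma=1/\theta_*\in(s,1)$. Then
\begin{align*}
\sigma\Psi_1+(1-\sigma)\Psi_2=\kappa_0L&+\sigma\int_1^{\theta_*}\bigl(\Gamma(J)-J_{V(t)}\bigr)\,dt\\
&+\Bigl[\sigma\Gamma'(J')-(1-\sigma)\sum_C(\theta'_C-1)J'_C\Bigr].
\end{align*}
The bracket is at least $(1-\sigma)/(1-s)$ times the last sum in \eqref{eq:avg}. It is therefore nonnegative, and it vanishes exactly when $J'=0$. By (F1), the integral is nonnegative. It vanishes exactly when $J_{V(t)}=\Gamma(J)$ for all $1\le t<\theta_*$.

Call the classes with $\theta_C=\theta_*$ the \emph{top classes}, and suppose that the integral vanishes. For each lower value of $\theta_C$, the coordinates $J_C$ with that value sum to zero. Each of them is at most zero by (F1), so all are zero. Removing one top class from the union of $V_0$ and the top classes shows, again by (F1), that each top coordinate is nonnegative. Conversely, the integral vanishes for every such $J$, and $\Gamma(J)$ is then the sum of the top coordinates. For such $J$ and for $J'=0$, the equation $\Psi_1=\Psi_2$ says that this sum is $(\gamma-\gamma')L/\theta_*$. The minimizers thus form a simplex of dimension $n_*-1$, which proves the claims.

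By Hoffman's bound \cite{Hoffman}, a maximum of finitely many affine functions exceeds its minimum by at least a positive constant times the distance to its set of minimizers. Apply this at $L=1$. Since $\Psi$ is positively homogeneous in $(L,u)$,
\begin{equation}\label{eq:sharp}
\Psi(u)\ge\kappa_0L+c\,\mathrm{dist}(u,L\cF).
\end{equation}

\textbf{Step V: Upper bound.} Divide $\Omega^N$ into cells according to the sequence $\oo$ and the integer parts of the coordinates $J_C$ and $J'_C$. Consider one cell. Let $u=(\bar\zeta,J,J')$, where $J$ and $J'$ now denote the integer parts.

Suppose that $\Psi_1(u)\ge\Psi_2(u)$; otherwise use the mirror image. Choose $V\in\cL'$ with $J'_V=\Gamma'(J')$. The triple $(a,a'_V,\y)$ determines $\oo$, all the unprimed coordinates, and the primed coordinates with $C\subseteq V$. Add to $\beta(a,a'_V,\y)$ the indicator that these data agree with the cell. Then \eqref{eq:cover} holds throughout the cell.

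If $\oo$ is typical, (F3) and Lemma \ref{lem:sums}(a) show that the indicated event has $Q^N$-probability $\lesssim Q^N(\oo)N^{-(n+n'(V))/2}$. By \eqref{eq:change} and \eqref{eq:key}, the added cost is
\[
\lesssim Q^N(\oo)\,e^{-NE-\Psi(u)} .
\]
If $\oo$ is not typical, the same bound holds with an extra factor $N^K$. Such sequences have exponentially small total probability. By \eqref{eq:sharp}, their total cost is $\lesssim e^{-NE-cN}$.

If $\delta=1$, then $\zeta$ is not constant. By Lemma \ref{lem:sums}(a) with a constant conditioning variable, $\bar\zeta$ lies in any unit interval with probability $\lesssim N^{-1/2}$. For either value of $\delta$, summing over the cells and using \eqref{eq:sharp} gives a total cost
\[
\lesssim e^{-NE}N^{-\kappa_0-\delta/2}\sum_{u\in\mathbb Z^{\delta+n+n'}}e^{-c\,\mathrm{dist}(u,L\cF)}
\lesssim e^{-NE}N^{-\kappa}L^{\nu}.
\]
The last step holds because $L\cF$ is covered by $O(L^\nu)$ unit cubes.

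\textbf{Step VI: Lower bound.} If $\nu=0$, let $\cF_0=\cF$. Otherwise let $\cF_0$ be the part of $\cF$ on which every top coordinate is at least half the average of the top coordinates. In both cases $\cF_0$ has dimension $\nu$.

Let $\phi$ consist of the functions $j_C$ and $j'_C$, together with $\zeta$ if $\delta=1$. By Step III, $\phi$ satisfies the hypotheses of Lemma \ref{lem:sums}(b). Let $B$ be the constant given there. Let $\cB$ be the set of sequences in $\cW$ whose vector $u$ is within sup-norm distance $B$ of $L\cF_0$. The set $L\cF_0$ contains $\gtrsim L^\nu$ points, of norm $O(L)$, that are more than $2B$ apart. Therefore
\begin{equation}\label{eq:mass}
Q^N(\cB)\gtrsim L^\nu N^{-(\delta+n+n')/2}.
\end{equation}

Take $\vartheta=e^{-NE}N^{-\kappa_0+(n+n')/2}$. We check \eqref{eq:crit}; the mirror image is checked in the same way. For $V\notin\cL'$, it follows from \eqref{eq:slack}. Let $V\in\cL'$. On $\cB$ we have $\Psi_1=\kappa_0L+O(1)$. By \eqref{eq:key}, it suffices to show that at every point of $\cB$,
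\begin{equation}\label{eq:last}
Q^N(\cB\mid\z,\x_A,\x'_V)\lesssim N^{-(n'-n'(V))/2}\,e^{\Gamma'(J')-J'_V}.
\end{equation}

The conditioning sequence is typical, because it comes from a point of $\cW$. By (F3) and Lemma \ref{lem:sums}(a), each unit cube for the coordinates $(J'_C)_{C\not\subseteq V}$ has conditional probability $\lesssim N^{-(n'-n'(V))/2}$. If these coordinates are constant on $\cF_0$, then they range over a bounded number of cubes on $\cB$. In that case \eqref{eq:last} follows from $\Gamma'(J')\ge J'_V$.

Otherwise $\nu>0$, the top classes are on the primed side, and $V$ omits one of them. The number of cubes is then $O(L^\nu)$. The definition of $\cF_0$ gives $\Gamma'(J')-J'_V\ge cL-O(1)$ on $\cB$. Since $L^\nu\lesssim e^{cL}$, \eqref{eq:last} holds again.

Now \eqref{eq:low} and \eqref{eq:mass} give
\[
\Lambda\gtrsim e^{-NE}N^{-\kappa_0-\delta/2}L^\nu=e^{-NE}N^{-\kappa}L^\nu,
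\]
which completes the proof. \hfill$\blacksquare$

\end{document}
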